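\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\renewcommand{\P}[1]{\mathsf{Pr}\left[#1\right]}
\newcommand{\SAT}{\ensuremath{\mathsf{SAT}}}
\newcommand{\CMS}{\ensuremath{\mathsf{CryptoMiniSAT}}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\FQ}{\psi^p_k(n,rn,sn)}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Hard Problems Begin At The Largest Subcube\\ For $k$-CNF-XOR Solvers With XOR-Oblivious Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments of Dudek, Meel and Vardi indicate that clause learning with Gaussian elimination takes exponential time on satisfiable random CNF-XOR formulas, even when each part is easy alone. We prove lower bounds of this kind and determine how far they extend. Our solvers branch on variables, introduce no new variables, and use the XOR-clauses through implied CNF-clauses.

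Let $F$ be any CNF formula of bounded width on $n$ variables, and let $d(F)$ be the largest dimension of a subcube of its solutions. Add $sn$ random XOR-clauses with constant variable-probability, where $0<s<1$. If branching orders and polarities are chosen without looking at the XOR-clauses, then $d(F)$ is a sharp threshold. The best choice finds a solution in $2n$ steps when $sn\le d(F)-\Omega(n)$. Every choice needs $2^{\Omega(n)}$ steps when $sn\ge d(F)+\Omega(n)$, under any learning scheme and restart policy. The lower bound also holds for arbitrary variable selection with random polarities, if restarts are frequent, or if the solver uses unit propagation and $F$ is nearly a forest of small trees.

For random $k$-CNF formulas with large $k$, the threshold lies at clause density $(2/(1+s)+o_k(1))^k$. Below it a polynomial-time algorithm succeeds, although the solution space is shattered.
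\end{abstract}

\section{Introduction}

Hashing-based algorithms for counting and sampling add random XOR-clauses to a CNF formula and pass the result to a \SAT{} solver \citep{GSS06,CMV13}. Solvers for such CNF-XOR formulas, such as \CMS{} \citep{SNC09}, couple conflict-driven clause learning (CDCL) with Gaussian elimination. Random formulas are a natural test of this combination. \citet{DMV16} established a phase-transition in their satisfiability at small clause densities. \citet{DMV17} then observed that \CMS{} scales exponentially well inside the satisfiable region, including at densities where it easily solves either part alone. They proved that the solutions are pairwise far apart at every positive XOR-clause density, and proposed this shattering as the cause.

Lower bounds on satisfiable formulas must restrict how a solver makes decisions, since otherwise it can guess a solution. Exponential bounds are known for particular DPLL algorithms on random CNF formulas \citep{ABM04,AM12}. On specially constructed formulas they are known for solvers that choose variables freely and polarities at random: for DPLL \citep{AHI05}, for DPLL that branches on parities \citep{IK17}, and for CDCL without restarts, on formulas that restarts make easy \citep{LFVPG20}. Recent exponential bounds for resolution over parities \citep{Braun26,Pang26} allow stronger XOR-reasoning than we do, but concern unsatisfiable formulas.

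To our knowledge, no superpolynomial lower bound has been published for CDCL with Gaussian elimination on satisfiable random CNF-XOR formulas. It is not enough to show that the solver enters a branch that is hard to refute. The solver may abandon that branch, keep what it has learned, and try exponentially many others. It needs to reach only one of exponentially many solutions.

The main contribution of this work is such a lower bound, together with a matching limit on where it can hold. Both are governed by $d(F)$, the largest dimension of a subcube of solutions of the CNF part $F$. For constant clause width and XOR variable-probability, and for the solvers of Section~\ref{sec:solvers}, our results are as follows.
\begin{itemize}
\item[1.] We prove (in Section~\ref{sec:threshold}) that, for \emph{every} $F$, the best solver whose branching ignores the XOR-clauses passes from linearly to exponentially many steps as the number of XOR-clauses passes from $d(F)-\eps n$ to $d(F)+\eps n$. The lower bound holds even if all reasoning about CNF-clauses is free.
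\item[2.] We prove (in Section~\ref{sec:polarity}) the same lower bound for random polarities and any variable selection, even one that knows all the solutions. Here we need frequent restarts, or else unit propagation and a formula $F$ that is nearly a forest of small trees.
\item[3.] We apply these results (in Section~\ref{sec:threshold}) to random $k$-CNF-XOR formulas. Solvers that branch in uniformly random orders need exponential time at all positive densities. For large $k$, however, a polynomial-time algorithm succeeds up to clause density $(2/(1+s)-o_k(1))^k$, which matches our general lower bound in the base of the exponent.
\end{itemize}
The model excludes phase saving and auxiliary variables, so it does not cover the default configuration of \CMS.

\section{Notations and Preliminaries}\label{sec:prelims}

We identify assignments to $n$ variables with points of $\FF^n$. Logarithms are binary, and $H$ is the binary entropy function. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

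A \emph{partial assignment} $\tau$ is a set of literals on distinct variables. The points that agree with $\tau$ form a \emph{subcube} of dimension $n-|\tau|$. For $T\subseteq\FF^n$, we write $T_\tau$ for the part of $T$ in this subcube. We call $\tau$ an \emph{implicant} of a formula $F$ if its whole subcube satisfies $F$, and we set
\[
d(F)=\max\{n-|\tau| : \tau\text{ is an implicant of }F\},
\]
with $d(F)=-\infty$ if $F$ is unsatisfiable. The \emph{incidence graph} of a CNF formula joins each clause to its variables. Components and cycles of a formula are those of this graph. A \emph{$K$-flat} is the solution set of at most $K$ affine equations over $\FF$. There are at most $2^{(n+1)K}$ of these.

Fix constants $s,p\in(0,1)$, the \emph{XOR-clause density} and the \emph{variable-probability}, and put $m=\lceil sn\rceil$. The random formula $Q=Q^p(n,sn)$ is the system $Ax=b$, where the entries of $A\in\FF^{m\times n}$ are independently $1$ with probability $p$, and $b$ is uniform and independent of $A$. We write $V$ for its solution set. The random formula $F_k(n,rn)$ consists of $\lceil rn\rceil$ independent uniform clauses, each on $k$ distinct variables. Its conjunction with an independent $Q^p(n,sn)$ is denoted $\FQ$.

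We use the following result of \citet[Theorem 2]{DMV16} only to confirm that our lower bounds reach into the satisfiable region.

\begin{theorem}\label{thm:sat}
Let $k\ge3$ and $r<2^k\ln2-((k+1)\ln2+3)/2$. Let $\beta$ be the least positive root of $\beta(2-\beta)^{k-1}=1$. Then $\psi_k^{1/2}(n,rn,sn)$ is w.h.p.\ satisfiable if
\[
s<1+\frac r2\log\frac{((1-\beta/2)^k-2^{-k})^2}{(1-\beta)^k}.
\]
\end{theorem}

For $k=3$ this covers $r\le2.6$ and $s\le1-0.265r$. For large $k$ the right side is $1-O(rk2^{-k})$.

\section{The Solvers}\label{sec:solvers}

In a CDCL solver with Gaussian elimination, the XOR module justifies each propagation or conflict by a CNF-clause that $Q$ implies \citep{HJ12,LJN12}. We call any CNF-clause implied by $Q$ an \emph{explanation}. It \emph{excludes} the points that falsify it. Our model is a permissive form of the transition system of \citet{NOT06}. Counting explanations is a known way to bound the length of refutations in that system \citep{HHK15}.

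\subsection{Setup}

A \emph{solver} for $F\wedge Q$ maintains a set $L$ of explanations and a \emph{trail}, which is a sequence of literals on distinct variables. Both start empty. Each \emph{step} is one of the following.
\begin{itemize}
\item \emph{Explain.} Add any explanation to $L$.
\item \emph{Infer.} Append a literal on an unassigned variable that follows from $F$, $L$ and the trail.
\item \emph{Decide.} Append a literal on an unassigned variable and mark it as a \emph{decision}.
\item \emph{Backjump.} Delete some decision and everything after it. Then append a literal on an unassigned variable that follows from $F$, $L$ and the remaining trail, and mark it as \emph{asserted}.
\item \emph{Restart.} Empty the trail and begin a new \emph{run}. The set $L$ is kept.
\end{itemize}
The solver \emph{succeeds} when its trail is a full assignment that satisfies $F\wedge Q$. Subject to the decision rules below, it may choose its steps with full knowledge of $F$ and $Q$ and with unlimited computation.

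Here ``follows from'' means logical consequence. Clauses learned by resolution follow from $F\wedge L$, so they need not be recorded. Thus an execution of CDCL with Gaussian elimination that has $t$ decisions, propagations, conflicts and restarts takes $O(nt)$ steps, for any asserting learning scheme and any clause deletion policy. By induction on the steps,
\begin{equation}\label{eq:inv}
\text{each non-decision on the trail follows from $F$, $L$ and the decisions before it.}
\end{equation}

\subsection{Decision Rules}

A \emph{plan} is a decision tree that queries every variable once on each path and has a preferred value at each node. A static variable order with a fixed polarity for each variable is an example. A solver is \emph{XOR-oblivious} if its $i$th run uses a plan $\Pi_i$, where the sequence $\Pi_1,\Pi_2,\dots$ is independent of $Q$. The plans may be random and may depend on $F$ in any way. To decide, the solver follows the values on its trail from the root of the plan to the first node with an unassigned variable, and gives that variable the preferred value.

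A solver has \emph{random polarity} if, to decide, it first selects any unassigned variable and then tosses a fresh fair coin for the value. The selection may depend on $F$, $Q$ and the entire past. In particular, it may be made by an activity heuristic such as VSIDS.

\section{The Threshold at the Largest Subcube}\label{sec:threshold}

Below $d(F)$, one can satisfy $F$ first and leave enough variables for linear algebra. This is the idea of information-set decoding \citep{Prange62}, and it is also how hashing-based counters treat DNF formulas \citep{MSV17}.

\begin{theorem}\label{thm:easy}
Let $s,p\in(0,1)$ and $\eps>0$, and let $F$ be a CNF formula with $m\le d(F)-\eps n$. Some XOR-oblivious solver succeeds on $F\wedge Q^p(n,sn)$ within $2n$ steps with probability $1-2^{-\Omega(n)}$. It runs in polynomial time if it is given an implicant, independent of $Q$, that leaves at least $m+\eps n$ variables unassigned.
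\end{theorem}
\begin{proof}
Let $U$ be the set of variables that such an implicant leaves unassigned. By Lemma~\ref{lem:parity} below, each row of $A$ restricted to $U$ lies in the span of the earlier restricted rows with probability at most $\max\{p,1-p\}^{\eps n}$. If no row does, then the implicant extends to a solution of $Q$. The solver first decides the literals of the implicant. For each remaining variable in turn, it explains and infers the value if $Q$ and the trail force one, and decides otherwise.
\end{proof}

Our main theorem says that once this method runs out of variables, no XOR-oblivious solver can take its place.

\begin{theorem}\label{thm:hard}
Let $k\ge2$, $s,p\in(0,1)$ and $\eps>0$. There is $c>0$ such that the following holds for all large $n$. Let $F$ be any CNF formula with clauses of width at most $k$ and with $m\ge d(F)+\eps n$. Each of the following solvers succeeds on $F\wedge Q^p(n,sn)$ within $2^{cn}$ steps with probability at most $2^{-cn}$:
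\begin{enumerate}
\item any XOR-oblivious solver;
\item any random-polarity solver that backjumps at most $cn$ times in each run;
\item any random-polarity solver that completes unit propagation on $F$ before each decision, provided that every component of $F$ has at most $cn$ variables and at most $cn$ variables lie in components with a cycle.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:thin}, the solutions of $F$ form a thin set in the sense of Section~\ref{sec:xor}. Part (a) then follows from Lemma~\ref{lem:oblivious}, and parts (b) and (c) from Lemma~\ref{lem:polarity}.
\end{proof}

The probability is over $Q$ and the randomness of the solver. Parts (a) and (c) allow every restart policy. As an example, let $F$ consist of $n/3$ disjoint $3$-clauses. Then $d(F)=2n/3$, and all three parts apply when $s>2/3$. Yet $F$ has $7^{n/3}$ solutions, so for $p=1/2$ the conjunction is w.h.p.\ satisfiable up to $s=0.935$, by pairwise independence.

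We now turn to random $k$-CNF-XOR formulas.

\begin{corollary}\label{cor:random}
Let $k\ge2$, $r>0$, $p\in(0,1)$ and $0<u\le s<1$, and suppose that
\begin{equation}\label{eq:first}
H(u)+1-u+r\log\left(1-\left(\tfrac{1+u}{2}\right)^k\right)<0 .
\end{equation}
For some $c>0$, each solver of type (a) or (b) w.h.p.\ finds no solution of $\FQ$ within $2^{cn}$ steps. If $r<1/(k(k-1))$, the same holds for every random-polarity solver that completes unit propagation before each decision.
\end{corollary}
\begin{proof}
By continuity, \eqref{eq:first} also holds at $u'=u-\eps$ for some $\eps>0$. A partial assignment with $\lceil u'n\rceil$ unassigned variables contains no literal of a random clause with probability $((1+u')/2)^k+o(1)$. There are $2^{(H(u')+1-u'+o(1))n}$ such partial assignments, so w.h.p.\ none is an implicant. Then $d(F)\le m-\eps n$, and Theorem~\ref{thm:hard} applies.

If $rk(k-1)<1$, then w.h.p.\ all components have $O(\log n)$ variables \citep{SS85}. The expected number of cycles is at most $\sum_{j\ge2}(rk(k-1)+o(1))^j=O(1)$. So the condition in part (c) holds w.h.p.
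\end{proof}

For $k=3$, inequality \eqref{eq:first} holds at $(r,u)=(0.15,0.93)$, $(1,0.67)$ and $(2,0.49)$. For $p=1/2$, Theorem~\ref{thm:sat} places the first two points inside the satisfiable region. At $r=2$ the phase-transition is observed near $s=0.6$ \citep{DMV17}. For large $k$, an efficient algorithm nearly meets the lower bound.

\begin{corollary}\label{cor:large}
Let $s,p\in(0,1)$ and $\lambda\in(1,2)$. Let $k$ be sufficiently large and put $r=\lambda^k$.
\begin{itemize}
\item If $\lambda<2/(1+s)$, then a polynomial-time algorithm w.h.p.\ finds a solution of $\FQ$.
\item If $\lambda>2/(1+s)$, then for some $c>0$ each solver of type (a) or (b) w.h.p.\ finds no solution within $2^{cn}$ steps. For $p=1/2$ the formula is nevertheless w.h.p.\ satisfiable.
\end{itemize}
\end{corollary}
\begin{proof}
The second claim follows from Corollary~\ref{cor:random} with $u=s$, since $r((1+s)/2)^k\to\infty$, and from Theorem~\ref{thm:sat}.

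For the first claim, choose $\eps>0$ so that $u=s+3\eps$ satisfies $\lambda(1+u)/2<1$. Let $U$ consist of the first $\lceil un\rceil$ variables. For a fixed assignment, the number of clauses with no true literal outside $U$ is binomial with mean $(\mu+o(1))n$, where $\mu=(\lambda(1+u)/2)^k$. For large $k$, this number reaches $\eps n$ with probability at most $(3\mu/\eps)^{\eps n}\le4^{-n}$. So w.h.p.\ it is below $\eps n$ for every assignment.

The polynomial-time algorithm of \citet{Coja10} w.h.p.\ finds a solution of $F_k(n,rn)$ when $r\le(1-o_k(1))2^k\ln k/k$. Keep the values of this solution outside $U$, and add one of its true literals from each clause not yet satisfied. The result is an implicant with at least $(s+2\eps)n$ unassigned variables, and Theorem~\ref{thm:easy} applies.
\end{proof}

On both sides of this threshold, the solutions are w.h.p.\ at pairwise distance $\Omega(n)$. Shattering therefore does not locate the hard formulas. A solver that does not look for a short implicant, however, can be slow on both sides.

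\begin{theorem}\label{thm:everywhere}
Let $k\ge2$, $r>0$ and $s,p\in(0,1)$. Consider an XOR-oblivious solver in which each plan queries the variables in a uniformly random static order, independent of the formula. The preferred values may depend on the $k$-clauses and the order. For some $c=c(k,r,s,p)>0$, the solver w.h.p.\ finds no solution of $\FQ$ within $2^{cn}$ steps.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:order} to each of the first $2^{cn}$ plans and take a union bound.
\end{proof}

This covers every triple $(r,s,p)$ in the experiments of \citet{DMV17}. One of these is $(2,0.3,1/2)$, the setting of their first figure, which is w.h.p.\ satisfiable by Theorem~\ref{thm:sat}.

\subsection{Proofs: What Few Explanations Can Exclude}\label{sec:xor}

A set of far fewer than $2^m$ points is unlikely to meet $V$. On the other hand, a short explanation becomes available only when about $m$ variables remain unassigned. Above the threshold there is a linear gap between these two events: the solutions run out before Gaussian elimination can detect that they have. We first make this precise for one set of points. We then prove a version that holds for exponentially many sets at once, which is needed when the variable selection depends on $Q$.

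Put $q=\max\{p,1-p\}$. Throughout, $\gamma$ is a constant with $0<\gamma\le\frac s4\log(1/q)$. Hence $q^m\le2^{-\gamma n}$ and $m\ge4\gamma n$. Given $\gamma$, fix
\[
\delta\in(0,1/2)\text{ with }H(\delta)\le\gamma/8,\qquad \theta=\gamma/8,\qquad c_0=\theta\delta/2 .
\]
We take $n$ large. All constants are independent of $n$ and of the particular formulas and sets involved. We call a set $T\subseteq\FF^n$
\begin{itemize}
\item \emph{thin} if every subcube of dimension at most $m+\gamma n$ contains at most $2^{m-4\gamma n}$ of its points;
\item \emph{large} if $|T|>2^{m-3\gamma n}$;
\item \emph{cheap} if some set of at most $2^{c_0n}$ explanations excludes all but at most one of its points.
\end{itemize}
Only the last property depends on $Q$. Subsets of thin sets are thin.

The first lemma turns the hypothesis on $d(F)$ into thinness. It uses a standard induction on disjoint clauses (cf.\ \citealp{Trevisan04}).

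\begin{lemma}\label{lem:thin}
If $F$ has width at most $k$, $d(F)\le m-\eps n$ and $\gamma\le\eps/(4+5k2^{k+1})$, then the solution set of $F$ is thin.
\end{lemma}
\begin{proof}
Otherwise some subcube has dimension greater than $m-4\gamma n$, and at least a $2^{-a}$ fraction of it satisfies $F$, where $a=5\gamma n$. Restrict $F$ to this subcube, discard tautologies, and let $j\le k$ be the resulting width. Take a maximal family of variable-disjoint clauses, say $t$ of them. Then $2^{-a}\le(1-2^{-j})^t$, so $t\le2^ja$. By averaging, we can fix their at most $j2^ja$ variables so that the fraction of solutions stays at least $2^{-a}$. By maximality, every remaining clause loses a variable.

Repeat this until no clause is left. An empty clause never appears, because solutions remain. At most $\sum_{j\le k}j2^ja\le k2^{k+1}a$ variables are fixed. Hence $d(F)>m-(4+5k2^{k+1})\gamma n\ge m-\eps n$, a contradiction.
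\end{proof}

The next lemma collects two standard estimates. The first is usually credited to \citet{Odlyzko88}.

\begin{lemma}\label{lem:parity}
Let $a$ have independent Bernoulli$(p)$ entries, and let $y_1,\dots,y_j$ be linearly independent. The probability that the products $y_i^{T}a$ take $j$ prescribed values is at most $q^j$. If every nonzero vector in the span of the $y_i$ has weight greater than $\delta n$, then it is also at most $2^{-j}+|1-2p|^{\delta n}$.
\end{lemma}
\begin{proof}
The equations determine $j$ entries of $a$ from the others, which gives the first bound. By Fourier expansion, the probability is $2^{-j}\sum_y\pm(1-2p)^{|y|}$, where $y$ ranges over the span. This gives the second.
\end{proof}

Call $y\in\FF^m$ \emph{light on} a set $U$ of variables if $y^TA$ has at most $\delta n$ ones in $U$. The following lemma bounds the dimension spanned by light vectors.

\begin{lemma}\label{lem:light}
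Let $\mathcal U$ be a fixed family of at most $2^{\gamma n/2}$ sets, each of at least $m+\gamma n$ variables. Let $Y$ be the set of vectors that are light on some member of $\mathcal U$.
\begin{enumerate}
\item With probability $1-2^{-\Omega(n)}$, $Y$ contains no nonzero vector.
\item For every constant $C$ there is a constant $K$ with $\P{\dim\operatorname{span}Y\ge K}\le2^{-Cn}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{pattern} is a set $U\in\mathcal U$ together with a vector on $U$ of weight at most $\delta n$. There are at most $2^{5\gamma n/8}$ patterns, and $y\in Y$ exactly when $y^TA$ matches one of them. Fix constants $j,K\ge1$.

Call $(y_1,\dots,y_j)$ \emph{scattered} if each $y_i$ has distance greater than $\delta n$ from the span of its predecessors. Every nontrivial combination of such vectors has weight greater than $\delta n$. Fix a scattered tuple and a pattern for each $y_i$. Matching the patterns imposes some number $j_v\le j$ of equations on column $v$ of $A$, and $\sum_vj_v\ge j(m+\gamma n)$. The columns are independent, so by Lemma~\ref{lem:parity} the probability of matching is at most
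\[
\prod_v\left(2^{-j_v}+|1-2p|^{\delta n}\right)\le2\cdot2^{-j(m+\gamma n)} .
\]
Summing over tuples and patterns, $Y$ contains a scattered $j$-tuple with probability at most $2\cdot2^{-3j\gamma n/8}$.

If $Y$ contains none, then a maximal scattered tuple in $Y$ spans a space $Z$ of dimension less than $j$, and all of $Y$ is within distance $\delta n$ of $Z$. There are at most $2^{(j-1)m}$ such spaces. Each has at most $2^{j+\gamma n/8}$ vectors within that distance. By Lemma~\ref{lem:parity}, any $K$ linearly independent vectors match $K$ given patterns with probability at most $q^{Km}\le2^{-K\gamma n}$. Therefore
\[
\P{\dim\operatorname{span}Y\ge K}\le2\cdot2^{-3j\gamma n/8}+2^{(j-1)m}\left(2^{j-\gamma n/4}\right)^K .
\]
For (a), take $j=K=1$. For (b), choose $j$ large and then choose $K$ large.
\end{proof}

The next lemma is the heart of the argument. Part (a) says that a fixed large thin set is unlikely to be cheap. Its error probability is too large for a union bound over all trails. Part (b) makes the error as small as we need, at the price of a bounded number of equations. The decomposition in the proof is the density-restoring partition of \citet{GPW17}.

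\begin{lemma}\label{lem:flat}
Let $\mathcal T$ be a fixed family of at most $2^{\gamma n/4}$ thin sets.
\begin{enumerate}
\item With probability $1-2^{-\Omega(n)}$, no cheap member of $\mathcal T$ is large.
\item For every constant $C$ there is a constant $K$ such that, with probability at least $1-2^{-Cn}$, some $K$-flat $W\supseteq V$ satisfies $|T\cap W|\le2^{m-3\gamma n}$ for every cheap $T\in\mathcal T$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Decomposition.} We split any large thin set $X$ by a fixed rule that does not involve $Q$. Start with $X'=X$. While $|X'|>2^{-\theta n}|X|$, choose a maximal partial assignment $\alpha$ with $|X'_\alpha|\ge2^{-\theta|\alpha|}|X'|$, and remove the \emph{piece} $P=X'_\alpha$ from $X'$. Let $U(P)$ be the set of variables that $\alpha$ leaves unassigned. By maximality,
\begin{equation}\label{eq:spread}
|P_{\alpha'}|\le2^{-\theta|\alpha'|}|P|\quad\text{for every partial assignment $\alpha'$ within }U(P).
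\end{equation}
Each piece has more than $2^{-2\theta n}|X|>2^{m-4\gamma n}$ points. So there are at most $2^{\gamma n/4}$ pieces, and thinness gives $|U(P)|>m+\gamma n$.

\emph{One round.} For a flat $W$, let $\mathcal U(W)$ consist of the sets $U(P)$ over all pieces $P$ of all large sets $T\cap W$ with $T\in\mathcal T$. This family satisfies the hypothesis of Lemma~\ref{lem:light}. Let $Y(W)$ be its set of light vectors, and put
\[
W'=\{x\in W: y^TAx=y^Tb\text{ for all }y\in Y(W)\}.
\]
If $V\subseteq W$, then $V\subseteq W'$. We claim that
\begin{equation}\label{eq:shrink}
|T\cap W'|\le3\cdot2^{-c_0n}|T\cap W|\quad\text{if $T\in\mathcal T$ is cheap and $T\cap W$ is large.}
\end{equation}

Let $P$ be a piece of $T\cap W$, and let $E$ be an explanation that excludes some $x\in P\cap W'$. The system $Q$ becomes inconsistent when the variables of $E$ are fixed as in $x$. By linear algebra, there is a vector $y$ such that $y^TA$ is supported on the variables of $E$ and $y^TAx\ne y^Tb$. Since $x\in W'$, this $y$ is not light on $U(P)$. So $E$ has more than $\delta n$ variables in $U(P)$, and by \eqref{eq:spread} it excludes at most $2^{-2c_0n}|P|$ points of $P$. Thus $2^{c_0n}$ explanations exclude at most $2^{-c_0n}|P|$ points of $P\cap W'$.

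Now sum over the pieces. Add the at most $2^{-\theta n}|T\cap W|$ points that lie in no piece, and the one point that need not be excluded. Each of the three contributions is at most $2^{-c_0n}|T\cap W|$, which proves \eqref{eq:shrink}.

For (a), take $W=\FF^n$. By Lemma~\ref{lem:light}(a), $W'=W$ with probability $1-2^{-\Omega(n)}$. In that case \eqref{eq:shrink} rules out a cheap large member.

\emph{Iteration.} For (b), put $W_0=\FF^n$, $W_{i+1}=W_i'$ and $t=\lceil2/c_0\rceil$. If $T$ is cheap and $T\cap W_t$ is large, then \eqref{eq:shrink} applies in every round. This gives $|T\cap W_t|\le3^t2^{-n}<1$, a contradiction.

It remains to bound the number of equations that define $W_t$. Put $K_0=0$. Given a constant $K_i$, apply Lemma~\ref{lem:light}(b) with the constant $C+K_i+1$ to $\mathcal U(W)$ for \emph{every} $K_i$-flat $W$. Except with probability $2^{K_i-(C+1)n}$, each $Y(W)$ spans a space of dimension at most some constant $J_i$. Put $K_{i+1}=K_i+J_i$. Outside these $t$ exceptional events, each $W_i$ is a $K_i$-flat by induction. Their total probability is at most $2^{-Cn}$, so we may take $K=K_t$.
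\end{proof}

Finally, small sets contain few solutions. The proof combines the separation of solutions \citep{DMV17} with the list-decoding argument of \citet{ZP81}.

\begin{lemma}\label{lem:list}
A fixed set of at most $2^{m-\gamma n}$ points meets $V$ with probability at most $2^{-\gamma n}$. Moreover, for every constant $C$ there is a constant $K'$ such that, for any $2^{Cn}$ fixed sets of at most $2^{m-\gamma n}$ points, with probability $1-2^{-\Omega(n)}$ each contains at most $K'$ points of $V$.
\end{lemma}
\begin{proof}
Each point lies in $V$ with probability $2^{-m}$, because $b$ is uniform. This gives the first claim.

Except with probability $2^{\gamma n/8}q^m=2^{-\Omega(n)}$, every nonzero vector in $\ker A$ has weight greater than $\delta n$. In that case, any set of more than $2^j$ points of $V$ includes $j+1$ affinely independent points whose differences span a space of minimum weight greater than $\delta n$. By Lemma~\ref{lem:parity}, a fixed tuple of this kind lies in $V$ with probability at most
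\[
2^{-m}\left(2^{-j}+|1-2p|^{\delta n}\right)^m\le2\cdot2^{-(j+1)m}.
\]
The sum over all the sets and their tuples is at most $2\cdot2^{Cn-(j+1)\gamma n}$. Take $j=\lceil C/\gamma\rceil$ and $K'=2^j$.
\end{proof}

\subsection{Proofs: XOR-Oblivious Solvers}

From now on, $S$ is the solution set of $F$. A plan orders $\FF^n$ by listing its leaves with preferred branches first. Call a plan \emph{useful} if a run that follows it can succeed with $|L|\le2^{c_0n}$. This is a property of the plan, $F$ and $Q$. The set $L$ is arbitrary, so the definition accounts for everything learned in earlier runs.

The next lemma rests on the observation that a successful run must exclude every point of $S$ that precedes its answer.

\begin{lemma}\label{lem:oblivious}
Fix $F$ and a plan. Suppose that $|S|\le2^{m-\gamma n}$, or that $S$ has a large thin initial segment $T$ with $|T|\le2^{m-\gamma n}$. Then the plan is useful with probability $2^{-\Omega(n)}$. Consequently, the conclusion of Theorem~\ref{thm:hard}(a) holds whenever $S$ is thin.
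\end{lemma}
\begin{proof}
The first case follows from Lemma~\ref{lem:list}. In the second case, Lemmas~\ref{lem:flat}(a) and~\ref{lem:list} show that, with probability $1-2^{-\Omega(n)}$, the set $T$ misses $V$ and is not cheap. Assume this, and suppose that a run succeeds with solution $\sigma$.

Let $x\ne\sigma$ satisfy $F\wedge L$. By \eqref{eq:inv}, the first literal of the final trail that $x$ falsifies is a decision. Both $x$ and $\sigma$ reach the node of the plan at which this decision was made, and $\sigma$ takes the preferred branch. So $\sigma$ precedes $x$. But $\sigma\in S\setminus T$, so all of $T$ precedes $\sigma$. Hence $L$ excludes all of $T$, and $|L|>2^{c_0n}$.

If $S$ is thin and $|S|>2^{m-\gamma n}$, then for every plan the first $\lfloor2^{m-\gamma n}\rfloor$ points of $S$ form a suitable $T$. For small $c$, a union bound over the first $2^{cn}$ plans gives the last claim.
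\end{proof}

Below the threshold, $S$ is not thin. The next lemma shows that a random order still gives it a thin initial segment.

\begin{lemma}\label{lem:order}
Let $k\ge2$ and $r>0$, and let $\gamma$ be sufficiently small. W.h.p.\ $F=F_k(n,rn)$ has the following property. A plan as in Theorem~\ref{thm:everywhere} is useful with probability $2^{-\Omega(n)}$ over the plan and $Q$.
\end{lemma}
\begin{proof}
Call a clause \emph{isolated} if it shares no variable with another clause. The expected number of these is $(re^{-k^2r}+o(1))n$, and replacing one clause changes their number by $O(k)$. By the bounded differences inequality, w.h.p.\ there are at least $re^{-k^2r}n/2$. Fix such an $F$.

Generate the order by giving the variables independent uniform ranks in $[0,1]$. Call a variable \emph{late} if its rank exceeds $1-s/3$. By the Chernoff bound, with probability $1-2^{-\Omega(n)}$ at most $m/2$ variables are late, and the set $J$ of isolated clauses with only late variables has size at least $\kappa n$. Here $\kappa>0$ depends only on $k$, $r$ and $s$. Fix such an order.

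The points of $S$ with given values on the variables that are not late form a \emph{block}. A block is consecutive in the order of $S$ and has at most $2^{m/2}$ points. By Lemma~\ref{lem:oblivious} we may assume $|S|>2^{m-\gamma n}$. Let $T$ be the longest initial union of blocks with at most $2^{m-\gamma n}$ points. Then $|T|>2^{m-\gamma n}-2^{m/2}$, so $T$ is large.

A uniform point of $T$ gives independent uniform satisfying assignments to the clauses of $J$. Consider a subcube of dimension at most $m+\gamma n$. If it fixes a variable in at least half of these clauses, then it contains at most $(2/3)^{\kappa n/2}|T|$ points of $T$, because $2^{k-1}/(2^k-1)\le2/3$. Otherwise at least half of these clauses are wholly unassigned, and it contains at most $(1-2^{-k})^{\kappa n/2}2^{m+\gamma n}$ points of $S$. For small $\gamma$, both bounds are at most $2^{m-4\gamma n}$. So $T$ is thin, and Lemma~\ref{lem:oblivious} applies.
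\end{proof}

\subsection{Proofs: Random-Polarity Solvers}\label{sec:polarity}

The trail now depends on $Q$, and the variable selection can steer it toward solutions. We show that this does not help with the last $\Omega(n)$ decisions. From any partial assignment, only a bounded number of solutions can be reached with that many further decisions, and the coins must agree with one of them.

Fix $\eta>0$ so small that, with $h=\lfloor\eta n\rfloor$, there are at most $2^{\gamma n/8}$ partial assignments of size at most $h$. A \emph{short extension} of $\tau$ is a partial assignment $D\supseteq\tau$ with $|D\setminus\tau|\le h$. Write $x[\pi]$ for the point $x$ overwritten by the partial assignment $\pi$, and put
\[
S_D[\pi]=\{x[\pi]:x\in S_D\}\cap S .
\]
Thus $S_D[\emptyset]=S_D$. Nonempty $\pi$ is needed only for part (c) of Theorem~\ref{thm:hard}.

\begin{lemma}\label{lem:targets}
Let $S$ be thin. There are constants $K$ and $K'$ such that the following holds with probability $1-2^{-\Omega(n)}$. Every partial assignment $\tau$ has a $K$-flat $W_\tau\supseteq V$ and a set $R_\tau$ of at most $K'$ points, with $R_\emptyset=\emptyset$, such that for every short extension $D$ of $\tau$:
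\begin{enumerate}
\item if $|\pi|\le h$ and $S_D[\pi]$ is cheap, then $|S_D[\pi]\cap W_\tau|\le2^{m-3\gamma n}$;
\item if $|S_D\cap W_\tau|\le2^{m-2\gamma n}$, then $S_D\cap V\subseteq R_\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $\tau$, the sets $S_D[\pi]$ with $D$ a short extension and $|\pi|\le h$ form a family of at most $2^{\gamma n/4}$ thin sets. Apply Lemma~\ref{lem:flat}(b) with $C=2$, and take a union bound over the $3^n$ choices of $\tau$. This gives the flats $W_\tau$ and part (a). By Lemma~\ref{lem:flat}(a), we may take $W_\emptyset=\FF^n$.

For any $\tau$ and any $K$-flat $W$, let $B(\tau,W)$ be the union of the sets $S_D\cap W$ over those short extensions $D$ with $|S_D\cap W|\le2^{m-2\gamma n}$. There are $2^{O(n)}$ sets $B(\tau,W)$. They do not depend on $Q$, and each has at most $2^{m-\gamma n}$ points. By Lemma~\ref{lem:list}, with probability $1-2^{-\Omega(n)}$ each contains at most $K'$ points of $V$, and $B(\emptyset,\FF^n)$ contains none. Put $R_\tau=B(\tau,W_\tau)\cap V$. Part (b) follows because $V\subseteq W_\tau$.
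\end{proof}

Fix $Q$, the flats $W_\tau$ and the sets $R_\tau$ as in Lemma~\ref{lem:targets}. The \emph{stem} of a trail consists of all its decisions except the last $h$. It is empty if there are at most $h$ decisions. A trail with stem $\tau$ is \emph{lucky} if it has at most $h/20$ asserted literals and its decisions all agree with one point of $R_\tau$. Since $R_\emptyset=\emptyset$, a lucky trail has more than $h$ decisions.

A backjump lets the solver discard coins and toss new ones. The next lemma bounds the gain, using the lexicographic order from the usual termination proof for CDCL \citep{NOT06}.

\begin{lemma}\label{lem:coins}
A random-polarity solver reaches a lucky trail within $N$ steps with probability at most $NK'2^{-h/2}$.
\end{lemma}
\begin{proof}
Fix $t\le N$. Suppose that step $t$ is a decision, and condition on everything before its coin. Let $\tau$ be the set of decisions already on the trail, and fix $\sigma\in R_\tau$. While the decision of step $t$ stays on the trail, describe the trail from that decision onward by a word, with $\mathtt d$ for each decision and $\mathtt a$ for each asserted literal. A decision changes $w$ to $w\mathtt d$, and a backjump changes $w\mathtt dw'$ to $w\mathtt a$. Both increase the word in the lexicographic order with $\mathtt d<\mathtt a$. So no word is created twice.

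Suppose that a lucky trail agrees with $\sigma$ on its decisions, and that the first of its last $h$ decisions was made at step $t$. Cut its word after the last $\mathtt d$, and call the result $w$. Then $w$ has $h$ letters $\mathtt d$ and at most $h/20$ letters $\mathtt a$. The number of such words is at most
\[
\binom{h+\lfloor h/20\rfloor}{h}\le(21e)^{h/20}\le2^{h/2}.
\]

Fix one such $w$. At most $h$ decision steps create a prefix of $w$, and whether a step does so is known before its coin is tossed. The lucky trail requires that there be $h$ such steps and that all their coins agree with $\sigma$. This has probability at most $2^{-h}$. Summing over $w$, $\sigma$ and $t$ proves the lemma.
\end{proof}

It remains to show that a successful solver passes through a lucky trail. For part (b) this is the final trail. For part (c), we show that a trail is already lucky by the time it has collected many asserted literals.

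\begin{lemma}\label{lem:polarity}
The conclusions of Theorem~\ref{thm:hard}(b) and (c) hold whenever $S$ is thin.
\end{lemma}
\begin{proof}
Choose $c\le c_0$ so small that $(K+1)c\le\gamma$ and $(K+1)cn<\lfloor h/20\rfloor$. Suppose that the solver succeeds within $2^{cn}$ steps, with solution $\sigma$ and final set of explanations $L$. We show that it reached a lucky trail. By Lemmas~\ref{lem:targets} and~\ref{lem:coins}, the probability of success is then at most $2^{-\Omega(n)}+2^{cn}K'2^{-h/2}$. This is at most $2^{-cn}$ for small $c$.

\emph{Few asserted literals.} Suppose that the final trail has at most $h/20$ asserted literals. This always holds in part (b). Let $D$ be its set of decisions and $\tau$ its stem. By \eqref{eq:inv}, $L$ excludes every point of $S_D$ other than $\sigma$. So $S_D$ is cheap, and the two parts of Lemma~\ref{lem:targets} give $\sigma\in R_\tau$. The final trail is lucky.

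\emph{Many asserted literals.} Otherwise we are in part (c). Cut the final trail just after its $\lfloor h/20\rfloor$th asserted literal. This prefix was itself the trail at an earlier step. Let $D$ be its set of decisions, $\tau$ its stem, and $W=W_\tau$. Since $\sigma\in S_D\cap V$, Lemma~\ref{lem:targets}(b) shows that the prefix is lucky if
\begin{equation}\label{eq:goal}
|S_D\cap W|\le2^{m-2\gamma n}.
\end{equation}

By the choice of $c$, the prefix contains asserted literals $\ell_0,\dots,\ell_K$, in this order, that lie in distinct acyclic components $G_0,\dots,G_K$ of $F$. Let $\rho_i$ be the part of the trail before $\ell_i$. By the definition of a backjump, $\rho_i$ was once the trail just before a decision, so it is closed under unit propagation. It falsifies no clause, since it agrees with $\sigma$. Hence every clause of $G_i$ that $\rho_i$ does not satisfy has at least two unassigned variables.

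These clauses and the unassigned variables of $G_i$ form a forest. Root each tree at a variable, with the variable of $\ell_i$ as one of the roots. Every clause then has a child variable, which we set so as to satisfy it. The roots can be set freely. This gives an assignment $\pi_i$ to all variables of $G_i$ that satisfies the clauses of $G_i$, agrees with $\rho_i$, and falsifies $\ell_i$.

Let $P$ be a largest subset of $S_D\cap W$ whose points all have the same values on $G_0\cup\dots\cup G_K$. Then
\[
|P|\ge2^{-(K+1)cn}|S_D\cap W|\ge2^{-\gamma n}|S_D\cap W| .
\]
On $P$, overwriting by $\pi_i$ adds a fixed vector $z_i$ supported on $G_i$. There are $K+1$ such vectors, and $W$ is defined by at most $K$ equations. So for some nonempty $I\subseteq\{0,\dots,K\}$, the sum $z=\sum_{i\in I}z_i$ satisfies $W+z=W$. Put $\pi=\bigcup_{i\in I}\pi_i$, so that $|\pi|\le h$. Overwriting whole components by satisfying assignments preserves membership in $S$. Therefore
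\[
P+z\subseteq S_D[\pi]\cap W .
\]

Let $i=\min I$. The decisions in $\rho_i$ belong to $D$, and they are consistent with $\pi_j$ for every $j\in I$. So every point of $S_D[\pi]$ satisfies $F$ and these decisions, but falsifies $\ell_i$. By \eqref{eq:inv}, $L$ excludes all such points. Thus $S_D[\pi]$ is cheap, and Lemma~\ref{lem:targets}(a) gives $|P|\le2^{m-3\gamma n}$. This proves \eqref{eq:goal}.
\end{proof}

\section{Conclusion}

We proved exponential lower bounds on satisfiable CNF-XOR formulas for three classes of clause-learning solvers with Gaussian elimination. The bounds hold for every constant XOR variable-probability. For XOR-oblivious solvers and CNF formulas of bounded width, they begin at the dimension of the largest subcube of solutions and cannot begin earlier. For these solvers, exponential scaling on random formulas thus has two sources. Above the threshold, no choice of plans avoids it. Below the threshold, random orders suffer from it, but a plan that starts with a short implicant does not.

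Several questions remain. Our exponents are small, and we have not shown that the true exponent peaks at the phase-transition. For random polarities, we do not know whether frequent restarts are needed in the lower bound on random formulas with $r\ge1/(k(k-1))$. It would also be valuable to treat phase saving, auxiliary variables, and solvers that learn disjunctions of parities \citep{BS26}.

\end{document}
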